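\documentclass[reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dq}{\,\mathrm{d}x\,\mathrm{d}t}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\dy}{\,\mathrm{d}y}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\dist}{\operatorname{dist}}

\keywords{Fractional Laplacian, bilinear control, second order optimality conditions, global quadratic growth, uniqueness, inverse source problem}

\begin{document}
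\title[Global quadratic growth in bilinear fractional control]{Global quadratic growth for interior bilinear control of a positive fractional diffusion: irrational order below $1/2$ and small control cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study final-time tracking for the equation $\rho_t+(-\Delta)^s\rho=v\rho\chi_\omega$ in a bounded domain $\Omega$, with box constraints on $v$ and $\overline\omega\subset\Omega$. Kenne, Mophou and Warma proved that the cost grows quadratically near a stationary control at which the Hessian is positive on the critical cone. We remove both the Hessian hypothesis and the localization when $s<1/2$ is irrational, the initial state is bounded, nonnegative and nonzero, and the weight $\alpha$ of the control cost lies below a threshold that does not depend on the target. The horizon, the bounds and the target are arbitrary. The stationary control is then unique, even for $\alpha=0$. The proof rests on a uniqueness theorem: for these orders, the final state alone determines an arbitrary space-time source supported in $\omega$. Examples show that the global result can fail for each $s>1/2$, and for large $\alpha$.
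\end{abstract}
\maketitle

\section{Introduction}
Fix a bounded domain $\Omega\subset\R^N$, $N\ge1$, a nonempty open set $\omega$ with $\overline\omega\subset\Omega$, a horizon $T>0$ and real numbers $m<M$. Write $\omega_T:=\omega\times(0,T)$. For a weight $\alpha\ge0$ and a target $\rho^d\in L^2(\Omega)$, this paper deals with the problem
\begin{equation}\label{pb}
\min_{v\in\U}J(v):=\frac12\|\rho(\cdot,T)-\rho^d\|^2_{L^2(\Omega)}+\frac\alpha2\|v\|^2_{L^2(\omega_T)}.
\end{equation}
The state $\rho=G(v)$ is determined by
\begin{equation}\label{state}
\left\{
\begin{array}{rcll}
\rho_t+(-\Delta)^s\rho&=&v\rho\chi_\omega&\text{in }Q:=\Omega\times(0,T),\\
\rho&=&0&\text{in }(\R^N\setminus\Omega)\times(0,T),\\
\rho(\cdot,0)&=&\rho^0&\text{in }\Omega,
\end{array}\right.
\end{equation}
where $0<s<1$ and $\rho^0\in L^\infty(\Omega)$, and the controls range over
\[
\U:=\{v\in L^\infty(\omega_T):\ m\le v\le M\}.
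\]

Problem \eqref{pb} is not convex. Kenne, Mophou and Warma \cite{KMW} studied it for $\alpha>0$, bounded targets and any open set $\omega\subset\Omega$. Their main theorem, obtained from the abstract result of Casas and Tr\"oltzsch \cite{CT}, concerns a control $u$ that satisfies the first order condition and
\begin{equation}\label{SSC}
J''(u)h^2>0\quad\text{for every critical direction }h\ne0.
\end{equation}
It provides $\beta,\gamma>0$ such that
\begin{equation}\label{local}
J(v)\ge J(u)+\frac\beta2\|v-u\|^2_{L^2(\omega_T)}\quad\text{for all }v\in\U\text{ with }\|v-u\|_{L^2(\omega_T)}<\gamma .
\end{equation}
Local second order results are also known for bilinear fractional elliptic equations \cite{BFOQ}, for degenerate parabolic equations \cite{KDZ}, and for bilinear problems without a quadratic control cost \cite{ABK,CWW}. For semilinear parabolic equations, Bayen and Silva \cite{BS} obtained growth in neighborhoods defined by the whole trajectory of the state.

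The classical global results require a short horizon \cite{BLY} or a small initial state \cite{AB}. Ahmad Ali, Deckelnick and Hinze \cite{ADH} proved global optimality in semilinear elliptic problems when the adjoint state is small in terms of $\alpha$. Chavent's theory of nonlinear least squares \cite{Ch} excludes spurious stationary points for data close enough to the attainable set. Recently, El Mezegueldy and Dardour \cite{ED} proved uniqueness for every horizon for stable bilinear systems with a scalar control, assuming a zero target, an additional $L^1$ cost and a large enough $\alpha$. In the opposite direction, Pighin \cite{Pi} constructed targets for which semilinear problems have several global minimizers.

We show that, for diffusions of low order, a global result holds with no restriction on the target, the horizon or the bounds. The results are as follows.
\begin{itemize}
\item Theorem \ref{main} is the main result. Let $s<1/2$ be irrational, $\rho^0\ge0$, $\rho^0\neq0$ and $0<\varepsilon<1$. There is $\alpha_0>0$ such that, for all $\alpha\in[0,\alpha_0]$ and all $\rho^d\in L^2(\Omega)$, the first order condition has exactly one solution $u$. It satisfies \eqref{SSC}, and
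\[
J(v)\ge J(u)+\frac{1-\varepsilon}2\Big(\alpha\|v-u\|^2_{L^2(\omega_T)}+\|G(v)(T)-G(u)(T)\|^2_{L^2(\Omega)}\Big)\quad\text{for all }v\in\U .
\]
So \eqref{SSC} becomes a conclusion, and \eqref{local} holds with $\gamma=\infty$ and $\beta=(1-\varepsilon)\alpha$.
\item For $\alpha>0$, the same theorem covers the rational orders in $(0,1/2)$, apart from a set that depends on the data and can accumulate only at $0$. Corollary \ref{large} covers every irrational $s\in(0,1)$ when $\Omega$ contains a large enough ball.
\item Theorem \ref{terminal} allows any $\alpha>0$ and bounded data of any sign. For irrational $s<1/2$ and under \eqref{SSC}, the ball in \eqref{local} can be replaced by the set of all admissible controls whose \emph{final state} is close to that of $u$.
\item Proposition \ref{above} shows, in dimension one, that Theorem \ref{main} fails for every $s>1/2$. Proposition \ref{bigalpha} shows that the smallness of $\alpha$ cannot be dropped.
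\end{itemize}

The main difficulty is that the cost observes the state at a single time, while the control depends on space and time. For the classical heat equation, many nonzero sources in $\omega_T$ leave the final state unchanged. Theorem \ref{inj} states that there is no such source when $s<1/2$ is irrational. We have not found this statement in the literature, but several of the ideas involved have precedents. The threshold $s=1/2$ is known from null controllability \cite{BH,Ko,MZ}. Exploiting the branch point of a fractional symbol is the classical route to antilocality \cite{SG}, and the singularities of a Laplace transform are used for time-fractional inverse source problems in \cite{JK}. Treating $v\rho$ as an additive control is common in multiplicative controllability \cite{Kh}. Here this last device removes the target from the error term and leaves a factor $\alpha$ in front of it.

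Section \ref{prelim} fixes the notation and lists the tools. Section \ref{pde} contains the uniqueness theorem for sources and the estimates that come from the maximum principle. Existence of minimizers is recalled in Section \ref{exist}. The optimality conditions and the two examples are in Section \ref{opt}.

\section{Preliminaries}\label{prelim}
Functions on $\omega$ or $\Omega$ are extended by zero. The $L^2$ norms over $\Omega$, $Q$ and $\omega_T$ are written $\|\cdot\|_\Omega$, $\|\cdot\|_Q$ and $\|\cdot\|_{\omega_T}$, and $(\cdot,\cdot)$ is the scalar product of $L^2(\Omega)$. We put $K:=\max\{|m|,|M|\}$ and $\widehat w(\xi):=\int e^{-ix\cdot\xi}w(x)\dx$.

On $\R^N$, the operator $(-\Delta)^s$ is the Fourier multiplier $|\xi|^{2s}$. Its form is
\[
\F(w,\psi):=\frac{C_{N,s}}2\int_{\R^N}\int_{\R^N}\frac{(w(x)-w(y))(\psi(x)-\psi(y))}{|x-y|^{N+2s}}\dx\dy,
\qquad C_{N,s}:=\frac{s4^s\Gamma(s+N/2)}{\pi^{N/2}\Gamma(1-s)} .
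\]
Let $\V:=\{w\in H^s(\R^N): w=0\text{ a.e. outside }\Omega\}$, and let $A$ be the self-adjoint operator in $L^2(\Omega)$ associated with $\F$ on $\V$. It has compact resolvent. Since $\F$ is a Dirichlet form, $e^{-tA}$ preserves positivity and is a contraction on each $L^p(\Omega)$, $1\le p\le\infty$ (see \cite[Chapter 2]{Ou}).

Evolution equations are solved in $L^2(0,T;\V)\cap H^1(0,T;\V^\star)\subset C([0,T];L^2(\Omega))$. For $v\in\U\cup\{0\}$ and $f\in L^2(Q)$, we denote by $S_vf$ the solution of
\[
z_t+Az=vz+f,\qquad z(0)=0 .
\]
Multiplying a solution by $e^{Kt}$ replaces $v$ by $v+K\in[0,2K]$. Picard iteration in Duhamel's formula then shows that $S_v$ preserves positivity and that
\begin{gather}
|S_vf|\le e^{KT}S_0|f|,\qquad |G(v)|\le e^{KT}\|\rho^0\|_{L^\infty},\label{comp1}\\
e^{-KT}e^{-tA}\rho^0\le G(v)(t)\le e^{KT}e^{-tA}\rho^0\qquad\text{if }\rho^0\ge0.\label{comp2}
\end{gather}
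The map $f\mapsto(S_vf)(T)$ is bounded from $L^2(Q)$ to $L^2(\Omega)$. By the Aubin--Lions lemma \cite[Chapter 1, Theorem 5.1]{Li}, $S_v$ is compact on $L^2(Q)$. We also need compactness uniformly in $s$ and $\Omega$.

\begin{lemma}\label{compact}
Let $s_0\in(0,1)$. For $s\in[s_0,1)$ and $f\in L^2(Q)$, the function $z=S_0f$ satisfies
\begin{equation}\label{energy}
\|z_t\|_Q\le\|f\|_Q,\qquad\|z\|_Q\le T\|f\|_Q,\qquad\int_0^T\F(z,z)\dt\le T\|f\|_Q^2 .
\end{equation}
For $\|f\|_Q\le1$, the restrictions $z|_{\omega_T}$ lie in a compact subset of $L^2(\omega_T)$ that depends only on $s_0$, $\omega$ and $T$.
\end{lemma}
\begin{proof}
The bounds \eqref{energy} are the usual energy estimates for a nonnegative self-adjoint operator. As $|\xi|^{2s_0}\le1+|\xi|^{2s}$, they bound $z$ in $L^2(0,T;H^{s_0}(\R^N))\cap H^1(0,T;L^2(\R^N))$. Apply the Aubin--Lions lemma on a ball containing $\omega$.
\end{proof}

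Let $p_t$ be the kernel on $\R^N$ with $\widehat{p_t}(\xi)=e^{-t|\xi|^{2s}}$. We use two classical facts (see \cite{BG}). There are probability measures $\mu_t$ on $(0,\infty)$ and a constant $C=C(N,s)$ such that
\begin{equation}\label{subord}
p_t(x)=\int_0^\infty(4\pi\tau)^{-N/2}e^{-x\cdot x/(4\tau)}\,\mathrm d\mu_t(\tau),\qquad p_t(x)\le Ct|x|^{-N-2s}.
\end{equation}

\begin{lemma}\label{kernel}
For each $a>0$ there is $C>0$ such that, for all multi-indices $\kappa$,
\[
|\partial^\kappa p_t(x)|\le C^{|\kappa|+1}|\kappa|!\,|x|^{-N-2s}\qquad(|x|\ge a,\ 0<t\le T).
\]
\end{lemma}
\begin{proof}
The integral in \eqref{subord} is holomorphic on $\{x\in\C^N:\operatorname{Re}(x\cdot x)>0\}$, where $x\cdot x=\sum x_j^2$. If $x\ne0$ is real and $\zeta\in\C^N$ satisfies $|\zeta|\le|x|/4$, then
\[
\operatorname{Re}\big((x+\zeta)\cdot(x+\zeta)\big)=|x+\operatorname{Re}\zeta|^2-|\operatorname{Im}\zeta|^2\ge|x|^2/2 .
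\]
Hence $|p_t(x+\zeta)|\le p_t(x/\sqrt2)\le CT|x|^{-N-2s}$. Now use Cauchy's inequalities on the polydisc with center $x$ and radius $|x|/(4\sqrt N)$.
\end{proof}

The last tool is a classical theorem of complex analysis (see \cite[Chapter II, Section 4]{Ga}).

\begin{theorem}\label{logint}
Let $H\not\equiv0$ be bounded and continuous on $\{\operatorname{Im}r\ge0\}$ and holomorphic in the interior. Then $\int_\R(1+r^2)^{-1}\log|H(r)|\,\mathrm dr>-\infty$.
\end{theorem}

\section{Uniqueness results and maximum principle}\label{pde}
\subsection{Uniqueness results}
The sources that leave the final state unchanged form the closed subspace
\[
\mathcal N:=\{f\in L^2(\omega_T):\ (S_0f)(T)=0\}.
\]
With $f\in L^2(\omega_T)$ we associate the entire function
\[
\Phi_f(\xi,\lambda):=\int_{\omega_T}f(x,t)\,e^{-ix\cdot\xi-\lambda(T-t)}\dq,\qquad(\xi,\lambda)\in\C^N\times\C .
\]
If, for each $\xi\in\R^N\setminus\{0\}$, the function $\Phi_f(\xi,\cdot)$ has infinitely many zeros on some circle, then $\Phi_f$ vanishes on $\R^N\times\C$. In that case $f=0$, by injectivity of the Fourier transform in $(x,t)$.

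\begin{theorem}[\bf The final state determines the source]\label{inj}
Let $0<s<1/2$ and $f\in\mathcal N$. Then
\begin{equation}\label{zeros}
\Phi_f\big(\xi,e^{2\pi ijs}|\xi|^{2s}\big)=0\qquad\text{for all }\xi\in\R^N\setminus\{0\},\ j\in\mathbb Z .
\end{equation}
In particular, $\mathcal N=\{0\}$ if $s$ is irrational.
\end{theorem}
\begin{proof}
The argument has four steps. Only the third one uses $s<1/2$.

\textbf{Step 1. Passage to the whole space.} Let $z:=S_0f$ and define on $\R^N\times(0,T)$
\[
g:=z_t+(-\Delta)^sz-f .
\]
By \eqref{energy}, $g\in L^2(0,T;H^{-s}(\R^N))$, with a bound that does not depend on $\Omega$. For a.e.\ $t$, the equation for $z$ shows that $g(t)$ annihilates $C_c^\infty(\Omega)$. Thus $g(t)$ is supported in $\R^N\setminus\Omega$. We integrate $\widehat z_t+|\xi|^{2s}\widehat z=\widehat f+\widehat g$ in time and use $z(0)=z(T)=0$. This gives
\begin{equation}\label{two}
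U:=\int_0^Tp_{T-t}*f(t)\dt=-\int_0^Tp_{T-t}*g(t)\dt\qquad\text{in }H^{-s}(\R^N).
\end{equation}
The first expression shows that $U\in L^1(\R^N)$ and $\widehat U(\xi)=\Phi_f(\xi,|\xi|^{2s})$.

\textbf{Step 2. Exponential decay of $\widehat U$.} Put $4a:=\dist(\omega,\R^N\setminus\Omega)>0$. The open sets
\[
O_1:=\{x:\dist(x,\omega)>a\},\qquad O_2:=\{x:\dist(x,\omega)<2a\}
\]
cover $\R^N$. For $x\in O_1$ and $y\in\omega$, the distance $|x-y|$ is at least $a$ and at least a fixed multiple of $1+|x|$. The first expression in \eqref{two} and Lemma \ref{kernel} show that $U$ is smooth in $O_1$ and satisfies there
\begin{equation}\label{anal}
|\partial^\kappa U(x)|\le C^{|\kappa|+1}|\kappa|!\,(1+|x|)^{-N-2s}\qquad\text{for all }\kappa .
\end{equation}

In $O_2$ we use the second expression. Choose a smooth function $\vartheta$ such that $1-\vartheta\in C_c^\infty(\Omega)$ and $\vartheta=0$ on $\{\dist(\cdot,\omega)\le3a\}$. Then $g(t)=\vartheta g(t)$, so
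\[
(p_\tau*g(t))(x)=\langle g(t),\vartheta\,p_\tau(x-\cdot)\rangle_{H^{-1}(\R^N),H^1(\R^N)} .
\]
Points of $O_2$ are at distance at least $a$ from the support of $\vartheta$. By Lemma \ref{kernel}, the map $x\mapsto\vartheta\,p_\tau(x-\cdot)$ is smooth from $O_2$ to $H^1(\R^N)$, and
\[
\|\vartheta\,\partial^\kappa p_\tau(x-\cdot)\|_{H^1(\R^N)}\le C^{|\kappa|+2}(|\kappa|+1)!\qquad(x\in O_2,\ 0<\tau\le T).
\]
We may therefore differentiate under the time integral. Since $O_2$ is bounded and $(k+1)!\le2^kk!$, estimate \eqref{anal} holds in $O_2$ as well, with a larger $C$.

Consequently $\|\partial_l^kU\|_{L^1(\R^N)}\le C^{k+1}k!$, and so $|\xi_l|^k|\widehat U(\xi)|\le C^{k+1}k!$, for all $k\ge0$ and $1\le l\le N$. Divide by $(2C)^kk!$, sum over $k$, and choose $l$ with $|\xi_l|\ge|\xi|/\sqrt N$. We obtain $b>0$ such that
\begin{equation}\label{decay}
\big|\Phi_f(\xi,|\xi|^{2s})\big|\le2Ce^{-b|\xi|}\qquad(\xi\in\R^N).
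\end{equation}

\textbf{Step 3. $U$ vanishes.} Fix a unit vector $\theta\in\R^N$ and $R>0$ with $\omega\subset\{|x|<R\}$. For $\operatorname{Im}r\ge0$ set
\[
H(r):=\Phi_f(r\theta,r^{2s})\exp\Big(iRr-\frac T{\cos(\pi s)}(-ir)^{2s}\Big),
\]
where $\arg r\in[0,\pi]$ and $\arg(-ir)\in[-\pi/2,\pi/2]$. This function is continuous, and holomorphic for $\operatorname{Im}r>0$. We have
\[
|\Phi_f(r\theta,r^{2s})|\le\|f\|_{L^1}\,e^{R\operatorname{Im}r+T|r|^{2s}},\qquad\operatorname{Re}(-ir)^{2s}\ge\cos(\pi s)|r|^{2s},
\]
and $\cos(\pi s)>0$ because $s<1/2$. Hence $|H|\le\|f\|_{L^1}$. By \eqref{decay}, $|H(r)|\le2Ce^{-br}$ for $r>0$, so the integral in Theorem \ref{logint} equals $-\infty$. Therefore $H\equiv0$. As $\theta$ is arbitrary, $U=0$.

\textbf{Step 4. Continuation around the origin.} Since $\widehat U=0$, for each unit vector $\theta$ the entire function $\zeta\mapsto\Phi_f(e^\zeta\theta,e^{2s\zeta})$ vanishes on $\R$, hence on $\C$. The choice $\zeta=\log|\xi|+i\pi j$ and $\theta=(-1)^j\xi/|\xi|$ gives \eqref{zeros}. If $s$ is irrational, the numbers $e^{2\pi ijs}$ are pairwise distinct, and so $f=0$.
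\end{proof}

For the control problem it is enough that $S_0$ be small on $\mathcal N$. With $\omega$ and $T$ fixed, define
\[
\nu(s,\Omega):=\sup\big\{\|S_0f\|_{\omega_T}:\ f\in\mathcal N,\ \|f\|_{\omega_T}\le1\big\}.
\]

\begin{proposition}\label{nu}
The quantity $\nu$ has the following properties.
\begin{enumerate}[\rm(a)]
\item For each $\delta>\nu(s,\Omega)$ there is $C>0$ such that
\[
\|S_0f\|_{\omega_T}\le\delta\|f\|_{\omega_T}+C\|(S_0f)(T)\|_\Omega\qquad\text{for all }f\in L^2(\omega_T).
\]
\item If $s<1/2$ is irrational, then $\nu(s,\Omega)=0$.
\item For all $\delta,s_0>0$, the set $\{s\in[s_0,1/2):\nu(s,\Omega)\ge\delta\}$ is finite.
\item Let $s\in(0,1)$ be irrational and $\delta>0$. There is $R>0$ such that $\nu(s,\Omega)<\delta$ whenever $\Omega\supset\{|x|<R\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) This is Ehrling's argument. If the claim fails, there are $f_n$ of norm one with $\|S_0f_n\|_{\omega_T}>\delta+n\|(S_0f_n)(T)\|_\Omega$. A weak limit point $f$ belongs to $\mathcal N$ and has norm at most one. Compactness of $S_0$ gives $\|S_0f\|_{\omega_T}\ge\delta$, a contradiction.

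(b) This follows from Theorem \ref{inj}.

For (c) and (d), we first make an observation. Consider orders $s_n\ge s_0$, domains $\Omega_n\supset\overline\omega$ and sources $f_n\rightharpoonup0$ in $L^2(\omega_T)$. Let $z_n=S_0f_n$ be computed with $s_n$ and $\Omega_n$. Then
\begin{equation}\label{zn}
\|z_n\|_{\omega_T}\to0 .
\end{equation}
Indeed, $\|z_n\|^2_{\omega_T}=\int_{\omega_T}f_nr_n\dq$, where $r_n$ solves the backward equation with source $\chi_\omega z_n$ and $r_n(T)=0$. By Lemma \ref{compact} and time reversal, $(r_n)$ is relatively compact in $L^2(\omega_T)$. This proves \eqref{zn}.

(c) Suppose that the set is infinite. By (b), it contains distinct rationals $s_n$, which we may assume to converge to some $s_*$. Their reduced denominators $b_n$ tend to infinity. Choose $f_n$ in the corresponding spaces $\mathcal N$ with $\|f_n\|_{\omega_T}\le1$ and $\|z_n\|_{\omega_T}\ge\delta/2$. Along a subsequence $f_n\rightharpoonup f$, and $\Phi_{f_n}\to\Phi_f$ locally uniformly by Montel's theorem. By \eqref{zeros}, $\Phi_{f_n}(\xi,\cdot)$ vanishes at $|\xi|^{2s_n}$ times each $b_n$-th root of unity. Hence $\Phi_f(\xi,\cdot)$ vanishes on the whole circle of radius $|\xi|^{2s_*}$. Thus $f=0$, and \eqref{zn} gives a contradiction.

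(d) Otherwise there are domains $\Omega_n\supset\{|x|<n\}$ and $f_n$ in the corresponding spaces $\mathcal N$ with $\|f_n\|_{\omega_T}\le1$, $\|z_n\|_{\omega_T}\ge\delta/2$ and, along a subsequence, $f_n\rightharpoonup f$. The distributions $g_n$ from Step 1 of the previous proof are bounded in $L^2(0,T;H^{-s}(\R^N))$ and vanish for $|x|<n$. So they converge weakly to zero. Passing to the limit in \eqref{two}, we find that the function $U$ associated with $f$ is zero. Step 4 gives $f=0$, and \eqref{zn} again gives a contradiction.
\end{proof}

\subsection{Maximum principle}
In this subsection $0<s<1$, $\rho^0\ge0$ and $\rho^0\ne0$. We call a positive constant \emph{uniform} if it is bounded away from zero for $s$ in each interval $[s_0,1/2]$ with $s_0>0$, and if it can be kept unchanged when $\Omega$ is replaced by a larger bounded domain and $\rho^0$ is extended by zero.

The next bound reflects the long jumps of the diffusion. It is familiar from Dirichlet heat kernel estimates \cite{CKS}. We give a direct proof in order to control the constant.

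\begin{lemma}\label{lower}
There is a uniform constant $c>0$ such that $G(v)(x,t)\ge ct$ a.e.\ in $\omega_T$ for all $v\in\U$.
\end{lemma}
\begin{proof}
By \eqref{comp2}, it suffices to bound $\zeta(t):=e^{-tA}\rho^0$ from below.

\textbf{Step 1. The mass.} Fix $\psi\in C_c^\infty(\Omega)$ with $(\rho^0,\psi)=1$. The derivative of $(\zeta(t),\psi)$ is bounded by $\|\rho^0\|_\Omega\|A\psi\|_\Omega$, which is bounded independently of $s$. So $(\zeta(t_1),\psi)\ge1/2$ for some $t_1\in(0,T]$ independent of $s$. By the spectral theorem, $t\mapsto\|\zeta(t)\|_\Omega$ is nonincreasing and log-convex. Hence, for $0\le t\le T$,
\[
\|\zeta(t)\|_\Omega\ge\|\rho^0\|_\Omega\big(\|\zeta(t_1)\|_\Omega/\|\rho^0\|_\Omega\big)^{T/t_1}.
\]
Since $0\le\zeta\le\|\rho^0\|_{L^\infty}$, there is $a>0$ independent of $s$ with $\int_\Omega\zeta(t)\dx\ge a$ on $[0,T]$.

\textbf{Step 2. A barrier.} Take $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $\omega$. There is $B$, independent of $s$, with $|\chi+tA\chi|\le B$ in $Q$. Set
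\[
k:=C_{N,s}(\operatorname{diam}\Omega)^{-N-2s},\qquad c_0:=\frac{ka}{B+kT|\Omega|},\qquad w:=\zeta-c_0t\chi .
\]
Then $w_t+Aw=-c_0(\chi+tA\chi)$ and $\int_\Omega w^+\dx\ge a-c_0T|\Omega|=c_0B/k$. Therefore
\[
-\F(w^+,w^-)=C_{N,s}\int_\Omega\int_\Omega\frac{w^+(x)w^-(y)}{|x-y|^{N+2s}}\dx\dy\ge c_0B\int_\Omega w^-\dx .
\]
Testing the equation with $-w^-$ gives
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|w^-\|_\Omega^2+\F(w^-,w^-)-\F(w^+,w^-)\le c_0B\int_\Omega w^-\dx .
\]
So $\|w^-\|_\Omega$ is nonincreasing. It vanishes at $t=0$, and thus $\zeta\ge c_0t$ in $\omega_T$.

The number $c_0$ is bounded away from zero for $s\in[s_0,1/2]$. If $\widetilde\zeta\ge0$ is the solution on a larger domain, then $(\zeta-\widetilde\zeta)^+$ takes values in $\V$. Testing both equations with it yields $\widetilde\zeta\ge\zeta$. Hence $c:=e^{-KT}c_0$ is uniform.
\end{proof}

We can now estimate relative variations of the state.

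\begin{theorem}\label{relative}
For each $\delta>0$ there is a uniform constant $\nu_\delta>0$ with the following property. If $\nu(s,\Omega)<\nu_\delta$, there is $C>0$ such that, for all $u,v\in\U$ and $h\in L^2(\omega_T)$, the function $z:=S_u(hG(v))$ satisfies
\begin{equation}\label{rel}
\Big\|\frac z{G(u)}\Big\|_{\omega_T}\le\delta\|h\|_{\omega_T}+C\|z(T)\|_\Omega .
\end{equation}
\end{theorem}
\begin{proof}
By density and Fatou's lemma, we may assume that $h$ is bounded. Write $\rho:=G(u)$ and let $t_0\in(0,T]$.

\textbf{Step 1. Small times.} The operator $S_u$ preserves positivity, so $S_u((h-\lambda)^2G(v))\ge0$ a.e.\ for all rational $\lambda$. Taking the discriminant, we get
\[
z^2\le S_u\big(h^2G(v)\big)\,S_u\big(G(v)\big).
\]
By \eqref{comp2}, $G(v)\le e^{2KT}\rho$. Moreover $S_u\rho=t\rho$. Lemma \ref{lower} now gives
\[
(z/\rho)^2\le c^{-1}e^{2KT}S_u\big(h^2G(v)\big)\qquad\text{in }\omega_T.
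\]
By \eqref{comp1} and the contractivity of $e^{-tA}$ on $L^1(\Omega)$, it follows that
\begin{equation}\label{early}
\|z/\rho\|_{L^2(\omega\times(0,t_0))}\le C_1\sqrt{t_0}\,\|h\|_{\omega_T},\qquad C_1^2:=c^{-1}e^{4KT}\|\rho^0\|_{L^\infty}.
\end{equation}

\textbf{Step 2. Later times.} We have $z=S_0f$ with $f:=uz+hG(v)$. This source vanishes outside $\omega_T$. By \eqref{comp1} and \eqref{energy},
\[
\|f\|_{\omega_T}\le C_2\|h\|_{\omega_T},\qquad C_2:=(1+KTe^{KT})e^{KT}\|\rho^0\|_{L^\infty}.
\]
Choose the uniform constants
\[
t_0:=\min\Big\{T,\frac{\delta^2}{4C_1^2}\Big\},\qquad\nu_\delta:=\frac{\delta ct_0}{2C_2}.
\]
If $\nu(s,\Omega)<\nu_\delta$, Proposition \ref{nu}(a) applies with $\nu_\delta$ in place of $\delta$. Since $\rho\ge ct_0$ in $\omega\times(t_0,T)$, we obtain
\[
\|z/\rho\|_{L^2(\omega\times(t_0,T))}\le\frac{\|S_0f\|_{\omega_T}}{ct_0}\le\frac\delta2\|h\|_{\omega_T}+C\|z(T)\|_\Omega .
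\]
Adding \eqref{early} proves \eqref{rel}.
\end{proof}

\section{Existence of optimal solutions}\label{exist}
For $\alpha>0$ and bounded targets, existence is proved in \cite[Section 4]{KMW}. The same method covers our setting.

\begin{proposition}\label{existence}
For all $\alpha\ge0$ and $\rho^d\in L^2(\Omega)$, problem \eqref{pb} has a solution.
\end{proposition}
\begin{proof}
Subtracting two state equations gives
\begin{equation}\label{difference}
G(v)-G(u)=S_u\big((v-u)G(v)\big)\qquad(u,v\in\U).
\end{equation}
Let $v_n\in\U$ and $v_n\rightharpoonup u$ in $L^2(\omega_T)$. By \eqref{difference}, the sequence $(G(v_n))$ is relatively compact in $L^2(Q)$. Hence $(v_n-u)G(v_n)\rightharpoonup0$ in $L^2(Q)$, and \eqref{difference} gives $G(v_n)(T)\rightharpoonup G(u)(T)$. So $J$ is weakly sequentially lower semicontinuous on the weakly compact set $\U$.
\end{proof}

\section{Optimality conditions}\label{opt}
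\subsection{First order necessary optimality conditions}
Given $u\in\U$, we write $\rho:=G(u)$ and define the adjoint state $q$ and the function $d$ by
\[
-q_t+Aq=uq,\quad q(T)=\rho(T)-\rho^d,\qquad d:=\alpha u+\rho q\quad\text{in }\omega_T .
\]
Then $q\in L^2(Q)$, and $q$ is bounded if $\rho^d$ is bounded.

\begin{lemma}\label{expansion}
Let $u,v\in\U$, $h:=v-u$ and $z:=G(v)-\rho$. Then
\begin{equation}\label{exp1}
J(v)-J(u)=\int_{\omega_T}(dh+qhz)\dq+\frac\alpha2\|h\|^2_{\omega_T}+\frac12\|z(T)\|^2_\Omega .
\end{equation}
If $\rho^0\ge0$ and $\rho^0\ne0$, then also
\begin{equation}\label{exp2}
J(v)-J(u)=\int_{\omega_T}dh\,\frac{G(v)}\rho\dq-\alpha\int_{\omega_T}uh\,\frac z\rho\dq+\frac\alpha2\|h\|^2_{\omega_T}+\frac12\|z(T)\|^2_\Omega .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{difference} and integration by parts, $(q(T),z(T))=\int_{\omega_T}qh(\rho+z)\dq$. Expanding the two squares in $J$ gives \eqref{exp1}. Under the sign assumption, $\rho>0$ in $\omega_T$ by Lemma \ref{lower}, and $G(v)/\rho$ is bounded there by \eqref{comp2}. Substituting $q=(d-\alpha u)/\rho$ in \eqref{exp1} gives \eqref{exp2}.
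\end{proof}

\begin{definition}
A control $u\in\U$ is \emph{stationary} if $\int_{\omega_T}d\,(v-u)\dq\ge0$ for all $v\in\U$.
\end{definition}

This is the first order condition of \cite{KMW}. Every local minimizer is stationary, as one sees by applying \eqref{exp1} to $u+\theta(v-u)$ and letting $\theta\downarrow0$. Testing with controls equal to $v$ on a measurable set and to $u$ elsewhere shows that stationarity is equivalent to
\begin{equation}\label{pointwise}
d\,(v-u)\ge0\quad\text{a.e.\ in }\omega_T,\quad\text{for every }v\in\U .
\end{equation}

\subsection{Second order conditions and quadratic growth}
For $h\in L^2(\omega_T)$ let $y_h:=S_u(h\rho)$ be the linearized state. The Hessian, computed in \cite{KMW}, is
\begin{equation}\label{hessian}
J''(u)h^2=\alpha\|h\|^2_{\omega_T}+2\int_{\omega_T}qhy_h\dq+\|y_h(T)\|^2_\Omega .
\end{equation}
We use this formula whenever $qhy_h$ is integrable, which is always the case for bounded targets. As in \cite{CT}, the critical cone is taken in $L^2$:
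\[
\mathcal C(u):=\{h\in L^2(\omega_T):\ dh=0,\ \ h\ge0\text{ where }u=m,\ \ h\le0\text{ where }u=M\}.
\]

We first keep hypothesis \eqref{SSC} and enlarge the neighborhood in \eqref{local}.

\begin{theorem}[\bf Growth near the final state]\label{terminal}
Let $s\in(0,1/2)$ be irrational, $\alpha>0$ and $\rho^0,\rho^d\in L^\infty(\Omega)$. Let $u$ be stationary and assume that $J''(u)h^2>0$ for all $h\in\mathcal C(u)\setminus\{0\}$. Then there are $\beta,\gamma>0$ such that
\[
J(v)\ge J(u)+\frac\beta2\|v-u\|^2_{\omega_T}\quad\text{for all }v\in\U\text{ with }\|G(v)(T)-G(u)(T)\|_\Omega<\gamma .
\]
\end{theorem}
\begin{proof}
Otherwise there are $v_k\in\U$ such that $h_k:=v_k-u$ and $z_k:=G(v_k)-\rho$ satisfy
\[
\|z_k(T)\|_\Omega\to0,\qquad J(v_k)-J(u)<\tau_k^2/k,\qquad\tau_k:=\|h_k\|_{\omega_T}>0 .
\]
We have $z_k=S_0(uz_k+h_kG(v_k))$, and these sources are bounded in $L^2(\omega_T)$. By Proposition \ref{nu}(a) and (b), $\|z_k\|_{\omega_T}\to0$. From \eqref{exp1} and \eqref{pointwise} we get $(\alpha/2-1/k)\tau_k\le\|q\|_{L^\infty}\|z_k\|_{\omega_T}$. Thus $\tau_k\to0$.

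The rest is the standard argument of \cite{CT}. Along a subsequence, $\eta_k:=h_k/\tau_k\rightharpoonup\eta$ with $\|\eta\|_{\omega_T}\le1$. The states $G(v_k)$ are uniformly bounded and converge to $\rho$ in $L^2(\omega_T)$, so $\eta_kG(v_k)\rightharpoonup\eta\rho$. By \eqref{difference}, $z_k/\tau_k\to y_\eta$ in $L^2(Q)$ and $z_k(T)/\tau_k\rightharpoonup y_\eta(T)$. Dividing \eqref{exp1} by $\tau_k^2$ gives
\[
\frac1{\tau_k}\int_{\omega_T}d\,\eta_k\dq+\int_{\omega_T}q\eta_k\frac{z_k}{\tau_k}\dq+\frac\alpha2+\frac12\Big\|\frac{z_k(T)}{\tau_k}\Big\|^2_\Omega<\frac1k .
\]
Since $d\,\eta_k\ge0$ and the second integral is bounded, $d\,\eta=0$. The sign conditions pass to the weak limit, so $\eta\in\mathcal C(u)$. Dropping the first term and letting $k\to\infty$, we find
\[
\alpha+2\int_{\omega_T}q\eta y_\eta\dq+\|y_\eta(T)\|^2_\Omega\le0 .
\]
Hence $\eta\ne0$ and $J''(u)\eta^2\le0$, contrary to the assumption.
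\end{proof}

In the main result, no second order hypothesis is made.

\begin{theorem}[\bf Global quadratic growth]\label{main}
Let $\overline\omega\subset\Omega$, $T>0$, $m<M$ and $0<\varepsilon<1$. Let $\rho^0\in L^\infty(\Omega)$ be nonnegative and nonzero. There is a set $E\subset\mathbb Q\cap(0,1/2)$, with finitely many points in $[s_0,1/2)$ for each $s_0>0$, such that every $s\in(0,1/2)\setminus E$ admits a number $\alpha_0>0$ with the following property.

For all $\alpha\in(0,\alpha_0]$ and all $\rho^d\in L^2(\Omega)$ there is exactly one stationary control $u$. It satisfies
\begin{equation}\label{global}
J(v)-J(u)\ge\frac{1-\varepsilon}2\Big(\alpha\|v-u\|^2_{\omega_T}+\|G(v)(T)-G(u)(T)\|^2_\Omega\Big)\qquad\text{for all }v\in\U .
\end{equation}
Moreover, for all $h\in L^2(\omega_T)$ with $dh=0$, and in particular on $\mathcal C(u)$,
\begin{equation}\label{coercive}
J''(u)h^2\ge(1-\varepsilon)\Big(\alpha\|h\|^2_{\omega_T}+\|y_h(T)\|^2_\Omega\Big).
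\end{equation}
If $s$ is irrational, all of this also holds for $\alpha=0$, and the right-hand sides of \eqref{global} and \eqref{coercive} are still positive for $v\ne u$ and $h\ne0$.
\end{theorem}
\begin{proof}
\textbf{Step 1. The constants.} Put $\delta:=\varepsilon/(4K)$ and let $\nu_\delta=\nu_\delta(s)$ be given by Theorem \ref{relative}. Define
\[
E:=\{s\in(0,1/2):\ \nu(s,\Omega)\ge\nu_\delta(s)\}.
\]
Since $\nu_\delta$ is uniform, Proposition \ref{nu}(b) and (c) show that $E$ has the stated properties. Fix $s\in(0,1/2)\setminus E$, let $C$ be the constant in \eqref{rel}, and set $\alpha_0:=\varepsilon^2/(2K^2C^2)$. None of these quantities involves $\rho^d$.

Let $0\le\alpha\le\alpha_0$, $u,v\in\U$, $h\in L^2(\omega_T)$ and $z=S_u(hG(v))$. By \eqref{rel} and Young's inequality,
\begin{equation}\label{error}
\begin{aligned}
\alpha\int_{\omega_T}\Big|uh\frac z\rho\Big|\dq
&\le\alpha K\delta\|h\|^2_{\omega_T}+\frac{\alpha^2K^2C^2}{2\varepsilon}\|h\|^2_{\omega_T}+\frac\varepsilon2\|z(T)\|^2_\Omega\\
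&\le\frac\varepsilon2\Big(\alpha\|h\|^2_{\omega_T}+\|z(T)\|^2_\Omega\Big).
\end{aligned}
\end{equation}

\textbf{Step 2. Growth and coercivity.} A stationary control exists by Proposition \ref{existence}. Let $u$ be any such control and let $v\in\U$. The first integral in \eqref{exp2} is nonnegative by \eqref{pointwise}. By \eqref{difference}, estimate \eqref{error} applies to the second one. This proves \eqref{global}.

If $dh=0$, then $qhy_h=-\alpha uhy_h/\rho$. We use \eqref{error} with $v=u$, so that $z=y_h$. It shows that $qhy_h$ is integrable, and \eqref{hessian} gives \eqref{coercive}.

\textbf{Step 3. Uniqueness.} For $\alpha>0$, the right-hand sides of \eqref{global} and \eqref{coercive} are positive when $v\ne u$ and $h\ne0$. To see that the same is true for $\alpha=0$ and irrational $s$, suppose that $z=S_u(hG(v))$ satisfies $z(T)=0$. Then $f:=uz+hG(v)$ belongs to $\mathcal N$, so $f=0$ by Theorem \ref{inj}. Hence $z=S_0f=0$ and $hG(v)=0$. Lemma \ref{lower} gives $h=0$.

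In all cases, every stationary control is a strict global minimizer. So there is only one.
\end{proof}

\begin{corollary}\label{large}
Let $s\in(0,1)$ be irrational, and let $\Omega,\omega,T,m,M,\rho^0,\varepsilon$ be as in Theorem \ref{main}. There is $R>0$ with the following property. On each bounded domain $\Omega'\supset\Omega\cup\{|x|<R\}$, with $\rho^0$ extended by zero, there is $\alpha_0>0$ such that the stationary control is unique and satisfies \eqref{global} and \eqref{coercive}, for all $\alpha\in(0,\alpha_0]$ and all $\rho^d\in L^2(\Omega')$.
\end{corollary}
\begin{proof}
The constant $\nu_\delta$ can be kept unchanged on $\Omega'$. By Proposition \ref{nu}(d), $\nu(s,\Omega')<\nu_\delta$ if $R$ is large. For $\alpha>0$, the previous proof uses only this inequality.
\end{proof}

\begin{corollary}
In the situation of Theorem \ref{main}, let $u_1,u_2$ be the optimal controls for the same $\alpha$ and two targets $\rho^d_1,\rho^d_2\in L^2(\Omega)$. Then
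\[
\alpha\|u_1-u_2\|^2_{\omega_T}+\|G(u_1)(T)-G(u_2)(T)\|^2_\Omega\le(1-\varepsilon)^{-2}\|\rho^d_1-\rho^d_2\|^2_\Omega .
\]
\end{corollary}
\begin{proof}
Call the left-hand side $X$. Write \eqref{global} for each target, with the other optimal control as $v$, and add. This gives $(1-\varepsilon)X\le(\rho^d_1-\rho^d_2,G(u_1)(T)-G(u_2)(T))\le\|\rho^d_1-\rho^d_2\|_\Omega\sqrt X$.
\end{proof}

\subsection{Necessity of the restrictions on the order and the weight}
We use the following result of Biccari and Hern\'andez-Santamar\'ia \cite{BH}. Let $\Omega=(-1,1)$, $s>1/2$, and let $\omega\subset\Omega$ be open and nonempty. For each $y^0\in L^2(\Omega)$ there is $f\in L^2(\omega\times(0,1))$ such that the solution of $y_t+Ay=f$, $y(0)=y^0$, satisfies $y(1)=0$. By the closed graph theorem, the control of minimal norm satisfies $\|f\|_{L^2}\le C\|y^0\|_\Omega$.

\begin{proposition}\label{above}
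Let $1/2<s<1$, $\Omega=(-1,1)$ and $\omega=\{1/4<|x|<3/4\}$. There are $T$, $m<M$, a nonnegative nonzero $\rho^0\in L^\infty(\Omega)$ and $u\in\U$ with the following property. For every $\alpha>0$ there is a bounded target for which $u$ is stationary and $J''(u)h^2<0$ for some $h\in\mathcal C(u)$. For this target, $u$ is not a local minimizer.
\end{proposition}
\begin{proof}
\textbf{Step 1. A stationary control.} Let $\sigma(x):=\max\{-1,\min\{1,4x\}\}$ and
\[
\Lambda:=\frac{C_{1,s}}2\sup_{x\in\R}\int_\R\frac{(\sigma(x)-\sigma(y))^2}{|x-y|^{1+2s}}\dy<\infty .
\]
The space $\V$ is compactly embedded in $C([-1,1])$. So $\F(\varphi,\varphi)+\Lambda\|\varphi\|^2_\Omega$ has a nonnegative minimizer among the even functions in $\V$ with $\int_\omega\varphi^4\dx=1$. Its Euler--Lagrange equation also holds against odd test functions, by parity. A positive multiple of the minimizer, again denoted by $\varphi$, thus solves
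\[
A\varphi+\Lambda\varphi=\chi_\omega\varphi^3 .
\]
Take $\rho^0:=\varphi$, $u:=\chi_\omega\varphi^2$, $m<0$, $M>\|\varphi\|^2_{L^\infty}$ and $\rho^d:=(e^{\Lambda T}+\alpha e^{-\Lambda T})\varphi$. Then
\[
\rho=e^{\Lambda t}\varphi,\qquad q=-\alpha e^{-\Lambda t}\varphi,\qquad d=0 .
\]
Hence $u$ is stationary and $\mathcal C(u)=L^2(\omega_T)$. The proof of Lemma \ref{lower} applies to any compact subset of $\Omega$ in place of $\overline\omega$. So $\varphi$ has a positive lower bound on each such subset.

\textbf{Step 2. An odd perturbation.} Let $L:=A+\Lambda-u$, so that $L\varphi=0$. Since $\F(|\psi|,|\psi|)<\F(\psi,\psi)$ when $\psi$ changes sign, each first eigenfunction of $L$ has one sign. It cannot be orthogonal to $\varphi$. Thus $0$ is the lowest eigenvalue of $L$ and is simple. In particular, $L$ is coercive on odd functions.

Put $h_0:=\chi_\omega\sigma\varphi^2$, and let $\eta$ be the odd solution of $L\eta=h_0\varphi$. As $\sigma^2=1$ on $\omega$,
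\[
I:=\int_\omega\varphi^4\dx=\|h_0\|^2_\Omega=(h_0\varphi,\sigma\varphi)=\F(\varphi,\varphi)+\Lambda\|\varphi\|^2_\Omega .
\]
Testing $L\varphi=0$ with $\sigma^2\varphi$ and using $2\varphi(x)\varphi(y)\le\varphi(x)^2+\varphi(y)^2$, we get
\[
\langle L(\sigma\varphi),\sigma\varphi\rangle=\frac{C_{1,s}}2\int_\R\int_\R\varphi(x)\varphi(y)\frac{(\sigma(x)-\sigma(y))^2}{|x-y|^{1+2s}}\dx\dy\le\Lambda\|\varphi\|^2_\Omega\le I .
\]
Expanding $\langle L(\eta-\sigma\varphi),\eta-\sigma\varphi\rangle\ge0$ now yields $(h_0\varphi,\eta)\ge2I-I=I$.

\textbf{Step 3. Return to zero.} Let $T>1$. Below, $C$ does not depend on $T$ or $\alpha$. On $(0,T-1)$ take $h:=h_0$. There $y_h=e^{\Lambda t}(\eta-e^{-tL}\eta)$, and $e^{-tL}\eta$ decays exponentially. Hence
\[
\int_0^{T-1}\!\!\int_\omega(\alpha h^2+2qhy_h)\dq=\alpha\int_0^{T-1}\big(I-2(h_0\varphi,\eta-e^{-tL}\eta)\big)\dt\le\alpha\big(C-I(T-1)\big).
\]
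On $(T-1,T)$ choose $f$ supported in $\omega$ that steers $y_t+Ay=f$ from $y_h(T-1)$ to zero. The $L^2$ norms of $f$ and $y$ are at most $Ce^{\Lambda T}$. Define $h:=(f-uy)/\rho$ on $\omega\times(T-1,T)$. Then $y_h=y$ on this time interval, and the $L^2$ norms of $h$ and $qy_h/\alpha$ over it are at most $C$. Since $y_h(T)=0$, formula \eqref{hessian} gives
\[
J''(u)h^2\le\alpha\big(C-I(T-1)\big).
\]
We fix $T$ so large that this is negative. For each $\alpha$, the Hessian is also negative at a bounded approximation of $h$. As $d=0$ and $u$ stays away from both bounds, $u$ is not a local minimizer.
\end{proof}

The second example varies the target along a line, in the spirit of \cite{Pi}. Let $\lambda_1$ be the first eigenvalue of $A$ and $\varphi_1\ge0$ a corresponding eigenfunction with $\|\varphi_1\|_\Omega=1$. It is bounded, because the Sobolev inequality makes $e^{-tA}$ ultracontractive \cite[Chapter 6]{Ou}.

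\begin{proposition}\label{bigalpha}
Let $0<s<1$, $m\le0<M$ and $\rho^0=\varphi_1$. If $T$ is large enough, then for every sufficiently large $\alpha$ there is $\tau\in\R$ such that \eqref{pb} with $\rho^d=\tau\varphi_1$ has at least two solutions.
\end{proposition}
\begin{proof}
Set $\ell(v):=(G(v)(T),\varphi_1)$ and $\Psi(v):=\frac12\|G(v)(T)\|^2_\Omega+\frac\alpha2\|v\|^2_{\omega_T}$. Then $J=\Psi-\tau\ell+\tau^2/2$. We have $\ell(0)=e^{-\lambda_1T}$. Jensen's inequality for the spectral measure of $A-M\chi_\omega$ gives
\[
\ell(M)\ge e^{bT}\ell(0),\qquad b:=M\int_\omega\varphi_1^2\dx ,
\]
and $b>0$ by Lemma \ref{lower}. Let $T\ge1$ satisfy $e^{bT}>2$, and let $\alpha\ge e^{(2M+b)T}$. Below, $C$ does not depend on $T$ or $\alpha$.

Suppose that the minimizer $u_\tau$ is unique for each $\tau$. By the proof of Proposition \ref{existence}, $\ell$ is weakly continuous and $\Psi$ is weakly lower semicontinuous on $\U$. If $\tau_n\to\tau$, every weak limit point of $(u_{\tau_n})$ is therefore equal to $u_\tau$. So $\tau\mapsto\ell(u_\tau)$ is continuous. As $\Psi$ is bounded on $\U$, this function tends to $\max_\U\ell$ at $+\infty$ and to $\min_\U\ell$ at $-\infty$. Hence some $u=u_\tau$ satisfies
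\[
\ell(u)=2\ell(0)=(1-\theta)\ell(0)+\theta\ell(M),\qquad0<\theta\le(e^{bT}-1)^{-1}.
\]
Comparing $u$ with the controls $0$ and $M$ gives $\Psi(u)\le(1-\theta)\Psi(0)+\theta\Psi(M)$. Thus
\begin{equation}\label{tiny}
\|u\|^2_{\omega_T}\le\alpha^{-1}e^{2MT}+\theta M^2|\omega|T\le CTe^{-bT}.
\end{equation}

By the Sobolev and H\"older inequalities, there are $r\in[2,\infty)$ and $C_0$ such that $\int_\Omega|w|\psi^2\dx\le C_0\|w\|_{L^r}\F(\psi,\psi)$ for $\psi\in\V$. For bounded $w\le M$, we distinguish the cases $C_0\|w\|_{L^r}\le1$ and $C_0\|w\|_{L^r}>1$ and obtain
\[
\F(\psi,\psi)-\int_\Omega w\psi^2\dx\ge\big(\lambda_1-C_0\max\{\lambda_1,M\}\|w\|_{L^r}\big)\|\psi\|^2_\Omega .
\]
The energy identity for $G(u)$ and Gronwall's lemma then yield
\[
2e^{-\lambda_1T}=\ell(u)\le\|G(u)(T)\|_\Omega\le\exp\Big(-\lambda_1T+C\int_0^T\|u(t)\|_{L^r}\dt\Big).
\]
Since $|u|\le K$, it follows that $\log2\le CT\|u\|_{\omega_T}^{2/r}$. This contradicts \eqref{tiny} when $T$ is large.
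\end{proof}

\begin{remark}
Both examples need a long horizon. The constant $C_1$ in \eqref{early}, computed for the horizon $1$, is valid for all $T\le1$. If also $C_1\sqrt T\le\varepsilon/(4K)$, then \eqref{rel} holds with $\delta=\varepsilon/(4K)$ and $C=0$. For such $T$ and a nonnegative nonzero $\rho^0$, uniqueness, \eqref{global} and \eqref{coercive} hold for all $\alpha>0$ and all targets, whatever the given order $s\in(0,1)$.
\end{remark}

\begin{remark}
The threshold $\alpha_0$ comes from a compactness argument and is not explicit. We do not know whether the set $E$ in Theorem \ref{main} can be taken empty. That theorem does not address the order $s=1/2$, control regions that touch $\partial\Omega$, or initial states that change sign.
\end{remark}

\end{document}
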